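# A pathwise proof of the rate optimality of AIC in the white-noise model

Claude

*Autonomous unpublished manuscript*

**Abstract** Chakrabarti and Ghosh showed that, in the Gaussian white-noise model, a Fourier series estimate whose length is chosen by the Akaike Information Criterion converges at the minimax rate, in probability and uniformly over Sobolev balls. We derive this theorem from a short deterministic inequality. The only probabilistic fact needed is the strong law of large numbers for the squared errors. The same argument gives their rates for the two truncated versions of the criterion, and one application of the Hájek–Rényi inequality gives their equivalence with the oracle. None of these proofs uses normality or any moment beyond the second.

**Keywords** AIC · Minimax rate · Oracle · Strong law of large numbers · White-noise model

## 1 Introduction

The criterion of Akaike (1973), known as AIC, chooses a model by balancing its fit against its dimension. Its optimality has been studied along two lines. In the first, Shibata (1981) and Li (1987) showed that the chosen model is asymptotically as good as the best one available. In the second, Kneip (1994), Birgé and Massart (2001), and Cavalier and Golubev (2006) obtained finite-sample oracle inequalities, from which rates of convergence can be deduced.

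Chakrabarti and Ghosh (2006) studied AIC for the problem of recovering $f\in L_2[0,1]$ from

$$dZ(t)=f(t)\,dt+n^{-1/2}\,dB(t),\qquad 0\le t\le 1,$$

where $B(t)$ is a standard Brownian motion. Integration against an orthonormal basis $\{\phi_i\}$ turns the data into

$$y_i=\theta_i+\frac{\epsilon_i}{\sqrt n},\qquad i=1,2,\dots. \tag{1}$$

Here the $\theta_i$ are the Fourier coefficients of $f$. The errors $\epsilon_i=\int\phi_i\,dB$ are independent $N(0,1)$ variables and depend on neither $n$ nor $\theta$. Squared $L_2$ loss for $f$ becomes squared $l_2$ loss for $\theta$.

Their main theorem says that AIC followed by least squares has loss $O_p(n^{-2q/(2q+1)})$, uniformly over a Sobolev ball of smoothness $q$. This is the minimax rate (Pinsker 1980). Two companion theorems treat AIC with lower and with upper truncation. Our purpose is to give a simpler proof of all three.

The usual route to such a rate expands the criterion as the loss plus two error terms, one quadratic in the noise and one a product of signal and noise. Both are then bounded for all models at once. Chakrabarti and Ghosh do this by summing fourth-moment bounds, and they need a separate analysis of small models. The finite-sample results use exponential inequalities. The shortest version known to us applies a concentration inequality to each term and a union bound over the models; see Arlot (2019, Sect. 2).

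Our proof of the main theorem has no such expansion, no tail or moment bound, and no sum over models. We compare the chosen dimension with one fixed dimension $k$. If AIC stops before $k$, the observations it drops are small, and so is the signal it drops. It cannot go far beyond $k$, because each further coordinate costs 2 units of penalty while the noise returns only 1 on average.

This two-case pattern comes from the analysis of the method of Lepskii (1990), whose relation to model selection is discussed by Birgé (2001). The closest argument we know is that of Jahn (2022, Theorem 2.1). He treats a modified discrepancy principle, which in model (1) is Lepskii's rule, by the triangle inequality and a reverse martingale bound under second moments. Lacour and Massart (2016, Proposition 1) separate signal from noise by a weighted square inequality, as we do, before applying concentration to the Goldenshluger–Lepski rule. Our contribution is to apply this pattern directly to AIC and to reduce the randomness to a single variable that is free of $n$ and $\theta$.

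The theorems are stated in Sect. 2 and proved in Sect. 3. Section 4 discusses what else the argument gives.

## 2 Preliminaries, notation and theorems

For $q>0$ and $B>0$, let

$$E_q(B)=\Big\{\theta:\sum_{i\ge1}i^{2q}\theta_i^2\le B\Big\},\qquad \rho_n=n^{-2q/(2q+1)},\qquad k_n=\big\lfloor n^{1/(2q+1)}\big\rfloor .$$

In the model of dimension $m$, where $1\le m\le n$, least squares keeps $y_1,\dots,y_m$ and sets the other coordinates to zero. Its loss, its risk and its AIC score are

$$L_n(m)=\sum_{i\le m}(y_i-\theta_i)^2+\sum_{i>m}\theta_i^2,\qquad r_m(\theta)=\frac mn+\sum_{i>m}\theta_i^2,\qquad S(m)=\sum_{m<i\le n}y_i^2+\frac{2m}{n}.$$

Let $m_n$ be integers with $1\le m_n\le n$ and $m_n\to\infty$, however slowly. AIC and its upper and lower truncated versions choose

$$m^{\rm AIC}=\operatorname*{argmin}_{1\le m\le n}S(m),\qquad m^u=\operatorname*{argmin}_{1\le m\le k_n}S(m),\qquad m^l=\operatorname*{argmin}_{m_n\le m\le n}S(m).$$

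The two oracles for the lower truncated problem are

$$m_0^l=\operatorname*{argmin}_{m_n\le m\le n}r_m(\theta),\qquad m_1^l=\operatorname*{argmin}_{m_n\le m\le n}L_n(m).$$

Ties may be broken in any measurable way. Finally, put

$$V_j=\sum_{i\le j}\epsilon_i^2,\qquad W=\sup_{j\ge0}\Big(V_j-\frac54\,j\Big)\ge 0. \tag{2}$$

By the strong law, $V_j/j\to1$ almost surely. Hence only finitely many terms in the supremum are positive, and **$W$ is finite almost surely**. It does not depend on $n$ or $\theta$. Maxima of random walks of this kind also appear in Woodroofe (1982) and Cavalier and Golubev (2006).

The theorems are numbered as in Chakrabarti and Ghosh (2006). Theorem 2.2 is the main one.

**Theorem 2.1** (a) *There are random variables $\Delta_n\ge0$, tending to zero in probability uniformly in $\theta\in l_2$, such that almost surely*

$$(1-\Delta_n)L_n(m^l)\le(1+\Delta_n)L_n(m_0^l). \tag{3}$$

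*Moreover, uniformly in $\theta\in l_2$,*

$$L_n(m^l)=L_n(m_1^l)\,(1+o_p(1)). \tag{4}$$

(b) *If $m_n\le An^{1/(2q+1)}$ for a constant $A\ge1$, then $\rho_n^{-1}L_n(m^l)=O_p(1)$ uniformly in $\theta\in E_q(B)$.*

**Theorem 2.2** *For every $n$ and every $\theta\in E_q(B)$,*

$$\rho_n^{-1}L_n(m^{\rm AIC})\le16(1+B)+6W\,n^{-1/(2q+1)}. \tag{5}$$

*In particular, $\rho_n^{-1}L_n(m^{\rm AIC})=O_p(1)$ uniformly in $\theta\in E_q(B)$.*

**Theorem 2.3** *For every $n$,*

$$\sup_{\theta\in E_q(B)}\rho_n^{-1}\,E\,L_n(m^u)\le6+B.$$

*Remark* These statements contain the original ones, which assume $q>1/2$ and claim uniformity over $E_q(B)$ only. The original Theorem 2.1 also assumes $m_n\le m^*$, where $m^*$ minimizes $m/n+(m+1)^{-2q}$. Comparison with $m=k_n$ gives $m^*/n\le2\rho_n$, so that case is covered by $A=2$. The original Theorem 2.3 asserts that the normalized maximum risk stays bounded as $n\to\infty$.

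## 3 Proofs

Rescale by writing

$$\mu_i=\sqrt n\,\theta_i,\qquad x_i=\sqrt n\,y_i=\mu_i+\epsilon_i,\qquad b_m=\sum_{i>m}\mu_i^2 .$$

Then

$$nL_n(m)=V_m+b_m,\qquad nr_m(\theta)=m+b_m,\qquad nS(m)=\sum_{m<i\le n}x_i^2+2m. \tag{6}$$

*Proof of Theorem 2.1.* There are three steps. The third serves only part (a) and is not needed for Theorems 2.2 and 2.3.

**Step 1.** We bound the risk of a fixed dimension. Let $\theta\in E_q(B)$ and $A\ge 1$. If $k_n\le k\le An^{1/(2q+1)}$, then $k+1>n^{1/(2q+1)}$, so

$$\sum_{i>k}\theta_i^2\le B(k+1)^{-2q}\le B\rho_n\qquad\text{and}\qquad r_k(\theta)\le(A+B)\rho_n. \tag{7}$$

**Step 2.** We compare a fixed dimension with any dimension that scores at least as well. The argument is deterministic.

**Lemma 3.1** *If $1\le k,m\le n$ and $S(m)\le S(k)$, then*

$$L_n(m)\le16\,r_k(\theta)+\frac{6W}{n}.$$

*Proof* By (2), $V_j\le\frac54j+W$ for every $j$.

*Case 1: $m\le k$.* The hypothesis says that $\sum_{m<i\le k}x_i^2\le2(k-m)$. Since $\mu_i^2\le2x_i^2+2\epsilon_i^2$, we get $b_m-b_k\le4k+2(V_k-V_m)$. Therefore

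$$nL_n(m)\le4k+2V_k+b_k, \tag{8}$$

which is at most $\frac{13}{2}k+b_k+2W$.

*Case 2: $m>k$.* The hypothesis says that $2(m-k)\le\sum_{k<i\le m}x_i^2$. We have $x_i^2\le4\mu_i^2+\frac43\epsilon_i^2$, the difference being $\frac13(3\mu_i-\epsilon_i)^2$. Hence

$$2(m-k)\le4b_k+\tfrac43V_m\le4b_k+\tfrac53m+\tfrac43W,$$

that is, $m\le6k+12b_k+4W$. Therefore

$$nL_n(m)\le\tfrac54m+W+b_k\le\tfrac{15}{2}k+16b_k+6W.$$

In both cases $nL_n(m)\le16(k+b_k)+6W$. □

For part (b), take $m=m^l$ and $k=\max(m_n,k_n)$. Lemma 3.1 and (7) give $\rho_n^{-1}L_n(m^l)\le16(A+B)+6W$. This bound is almost surely finite and does not depend on $n$ or $\theta$.

**Step 3.** We prove part (a). The decomposition used here is the classical one, as in Li (1987) and Chakrabarti and Ghosh (2006). Only the bound on the remainder differs.

Let $c_m=\sum_{m<i\le n}\mu_i\epsilon_i$. Expanding the squares in (6) gives

$$nS(m)=nL_n(m)+2(c_m+m-V_m)+(V_n-b_n),$$

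where the last term is free of $m$. Since $nL_n(m)\ge\epsilon_1^2>0$ almost surely, we may define

$$\Delta_n=\max_{m_n\le m\le n}\frac{2\,|c_m+m-V_m|}{nL_n(m)}.$$

As $m^l$ minimizes $S$ on this range,

$$(1-\Delta_n)L_n(m^l)\le(1+\Delta_n)L_n(m)\qquad\text{for all } m_n\le m\le n.$$

Taking $m=m_0^l$ gives (3). Taking $m=m_1^l$ gives, when $\Delta_n<1$,

$$1\le \frac{L_n(m^l)}{L_n(m_1^l)}\le\frac{1+\Delta_n}{1-\Delta_n}.$$

It remains to show that $\Delta_n\to0$ in probability, uniformly in $\theta$.

We use the inequality of Hájek and Rényi (1955). If $X_1,\dots,X_n$ are independent with mean zero and finite variances, $0<a_1\le\dots\le a_n$, and $\delta>0$, then

$$P\Big\{\max_{j\le n}\frac{|X_1+\dots+X_j|}{a_j}>\delta\Big\}\le\frac1{\delta^2}\sum_{j\le n}\frac{EX_j^2}{a_j^2}.$$

Apply it to $\mu_n\epsilon_n,\dots,\mu_1\epsilon_1$, in that order, with $a_j=m_n+b_{n-j}$. The $j$th partial sum is $c_{n-j}$, and $\mu_i^2=b_{i-1}-b_i$. Thus

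$$
\begin{aligned}
P\Big\{\max_{0\le m\le n}\frac{|c_m|}{m_n+b_m}>\delta\Big\}
&\le\frac1{\delta^2}\sum_{i=1}^n\frac{b_{i-1}-b_i}{(m_n+b_{i-1})^2}\\
&\le\frac1{\delta^2}\sum_{i=1}^n\Big(\frac1{m_n+b_i}-\frac1{m_n+b_{i-1}}\Big)\le\frac1{\delta^2m_n}.
\end{aligned}
$$

Now fix $0<\delta\le\frac12$. Suppose that $|c_m|\le\delta(m_n+b_m)$ and $|V_m-m|\le\delta m$ for all $m_n\le m\le n$. On that range we then have $|c_m+m-V_m|\le2\delta(m+b_m)$ and $nL_n(m)\ge\frac12(m+b_m)$, so $\Delta_n\le8\delta$. Consequently,

$$P\{\Delta_n>8\delta\}\le\frac1{\delta^2m_n}+P\Big\{\sup_{m\ge m_n}\Big|\frac{V_m}{m}-1\Big|>\delta\Big\}.$$

The right side does not involve $\theta$. It tends to zero by the strong law, since $m_n\to\infty$. □

*Proof of Theorem 2.2.* We have $S(m^{\rm AIC})\le S(k_n)$. Lemma 3.1 and (7) with $A=1$ give $L_n(m^{\rm AIC})\le16(1+B)\rho_n+6W/n$, which is (5). Hence

$$\sup_{n}\sup_{\theta\in E_q(B)}P\big\{\rho_n^{-1}L_n(m^{\rm AIC})>16(1+B)+6K\big\}\le P\{W>K\},$$

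and the right side tends to zero as $K\to\infty$. □

*Proof of Theorem 2.3.* We have $m^u\le k_n$ and $S(m^u)\le S(k_n)$, so (8) holds with $m=m^u$ and $k=k_n$. Since $EV_{k_n}=k_n$, taking expectations and using (7) gives $EL_n(m^u)\le(6k_n+b_{k_n})/n\le(6+B)\rho_n$. □

## 4 Discussion

*What is required of the errors.* The proofs use only that the $\epsilon_i$ are independent and identically distributed with mean zero and variance one. All three theorems therefore hold in that generality. Theorem 2.2 needs only that $W$ be finite almost surely. By the ergodic theorem, it thus holds for any stationary ergodic error sequence with $E\epsilon_1^2=1$.

Because (5) holds on every sample path, it also gives more than a bound in probability. On the single event $\{W<\infty\}$, for all $q$ and $B$ simultaneously,

$$\limsup_{n\to\infty}\ \sup_{\theta\in E_q(B)}\rho_n^{-1}L_n(m^{\rm AIC})\le16(1+B).$$

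*The risk of AIC without truncation.* For normal errors, Lemma 3.1 also yields a risk bound of the type proved by Birgé and Massart (2001). Take $t=4/25$. Since $e^{-2/5}\le1-\frac25+\frac2{25}=\frac{17}{25}$,

$$E\,e^{t(\epsilon_1^2-5/4)}=e^{-1/5}\,(17/25)^{-1/2}\le1.$$

So $M_j=\exp\{t(V_j-\frac54j)\}$ is a nonnegative supermartingale with $M_0=1$. The maximal inequality $P\{\sup_jM_j>a\}\le1/a$ gives $P\{W>w\}\le e^{-tw}$, and hence $EW\le25/4$. As $r_k(\theta)\ge1/n$, we obtain for every $\theta\in l_2$

$$E\,L_n(m^{\rm AIC})\le16\min_{1\le k\le n}r_k(\theta)+\frac{38}{n}\le54\min_{1\le k\le n}r_k(\theta).$$

The rate in Theorem 2.3 is therefore attained without the upper truncation, which requires knowledge of $q$. Our constants were chosen for easy arithmetic. For a risk bound with leading constant near one, see Cavalier and Golubev (2006, Theorem 4).

*The role of the penalty.* The two cases of Lemma 3.1 use different properties of the factor 2 in AIC. Case 2 needs it to exceed the error variance, which leaves room for the inequality $\frac43\cdot\frac54<2$. Case 1 needs it to stay bounded as $n$ grows. For BIC the factor is $\log n$, and the term $4k$ in (8) becomes $2k\log n$. This agrees with the finding of Chakrabarti and Ghosh (2006, Sect. 4) that BIC misses the minimax rate.
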